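# Optimizing Age of Information with Unknown and Time-Varying Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to schedule $N$ correlated sources, in the model of Tripathi and Modiano, when the correlation matrix is unknown and changes over time. Let the source weights sum to one, let $s$ bound the fractional covering number of the matrices, and let $\ell=\ln N/\ln\ln N$. First, we give a policy that takes $O(N)$ time per slot and knows neither the matrices, nor $s$, nor when changes occur. Suppose the matrices are symmetric and each lasts at least $K_\varepsilon s\ell$ slots. Then the policy's total Age of Information (AoI) is at most $2+\varepsilon$ times that of the best policy that knows every matrix in advance, plus $O_\varepsilon(s^2\ell^2)$ per matrix. Next, we show that for $s\le\sqrt N$ this additive term has the optimal order, whatever constant replaces $2$. For a fixed symmetric matrix, we also show that the optimal competitive ratio over all horizons is $\Theta(\ell)$, attained by the same policy. Finally, we show that symmetry is what makes learning cheap. Without it the competitive ratio is $\Theta(N)$, and a change can cost $\Omega(N^2)$ even when $s=1$.

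## 1 Introduction

Sensor networks, vehicle fleets and robot teams need recent information at a central monitor. Age of Information (AoI) measures this by the time since the monitor's newest update about a source was generated [2]. When independent sources share a channel, simple randomized and max-weight policies keep the weighted AoI within a constant factor of optimal [3].

Nearby sources often observe the same things. Tripathi and Modiano [1] modeled this by letting an update from source $i$ also refresh source $j$ with probability $p_{ij}$. For a known and fixed matrix $\mathbf P=(p_{ij})$, they gave policies within a factor of two of optimal. They also showed that ignoring $\mathbf P$ can cost a factor $\Omega(N)$.

In a mobile network, however, $\mathbf P$ is neither known nor fixed. For this setting they proposed a heuristic, EMA-max-weight, and asked for performance bounds in terms of how quickly $\mathbf P$ changes. The obstacle is that a transmission samples only one row of $\mathbf P$. Sampling every row once takes $N$ slots, which is the very time scale that correlation is supposed to beat.

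We show that this obstacle disappears when $\mathbf P$ is symmetric, as it is in the geometric models of [1]. Let $s$ bound the fractional covering number of the matrices, and let $\ell=\ln N/\ln\ln N$. Suppose the horizon consists of $S$ epochs, each with its own symmetric matrix and each at least $K_\varepsilon s\ell$ slots long. With weights summing to one, our policy achieves

$$\text{total AoI}\ \le\ (2+\varepsilon)\,\mathrm{OPT}+O_\varepsilon(s^2\ell^2)\,S .$$

Here OPT is the cost of the best policy that is given all the matrices. When $s$ is small, the base station therefore recovers the factor of two while polling only a vanishing fraction of the sources in each epoch.

In Sec. 2, we describe the model. In Sec. 3, we show that EMA-max-weight can lose a factor $\Omega(N)$ even on a fixed symmetric matrix. We then present our policy and its guarantees, which also allow drift within epochs. In Sec. 4, we prove matching lower bounds for $s\le\sqrt N$ and apply our result to dense networks of slowly moving sources. In Sec. 5, we treat asymmetric matrices and polynomial AoI costs.

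There is related work on both correlation and learning. For known 0/1 matrices, the factor of two also appears in work on probe scheduling [4]. Correlated Wiener processes with known covariance are studied in [5]. In [6], an online index policy is developed for correlated sources with unknown but stationary penalty functions. Time-varying costs [7] and drifting channel rates [8] have been studied for sources that do not refresh one another.

We use several ideas from online learning. Our weight update is a form of exponential weights [9] with weight sharing [10]. Driving such an update by one sampled row of a matrix goes back to Grigoriadis and Khachiyan [11]. Gupta, Kehne and Levin [12] similarly let a random uncovered element raise the weights of the sets that contain it. Our analysis of the age estimates is in the spirit of weak calibration [13], and our variant for asymmetric matrices uses bandit sampling as in [14].

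We know of no earlier constant-factor guarantee, or lower bound on the cost of learning, for unknown time-varying correlation in the model of [1].

## 2 System Model

There are $N\ge16$ sources with weights $w_i>0$ and $\sum_iw_i=1$. In each slot $t$, the base station polls one source $\sigma(t)$.

The indicator $X_{ij}(t)$ equals one if the update of source $i$ contains the current state of source $j$. The matrix $X(t)$ is independent of the past and of the scheduling decision. Its mean is $\mathbf P(t)=(p_{ij}(t))$, with $p_{ii}(t)=1$. Its entries may depend on one another arbitrarily, which includes the independent case of [1].

The sequence $\mathbf P(1),\mathbf P(2),\dots$ is fixed in advance. The base station observes only row $\sigma(t)$ of $X(t)$.

### 2.1 Age of Information

Source $i$ is *refreshed* in slot $t$ if $X_{\sigma(t)i}(t)=1$. Its AoI starts at $A_i(1)=1$ and evolves as

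$$A_i(t+1)=\begin{cases}1,&\text{if } i\text{ is refreshed in slot }t,\\ A_i(t)+1,&\text{otherwise.}\end{cases}$$

The cost of slot $t$ and the expected total cost are

$$Z(t)=\sum_iw_iA_i(t),\qquad J_T=\mathbb E\sum_{t=1}^TZ(t).$$

### 2.2 Goal

Let $\mathrm{OPT}_T$ be the least $J_T$ among causal policies that are given the whole sequence $\mathbf P(\cdot)$. A *learning policy* sees only the weights and its own observations. We want a learning policy whose cost is close to $\mathrm{OPT}_T$. Throughout, $\ell=\ln N/\ln\ln N$.

## 3 Scheduling Policies

### 3.1 Stationary Randomized Policies

Polling from a fixed distribution $\pi$ refreshes source $i$ with probability $(\pi\mathbf P)_i=\sum_j\pi_jp_{ji}$. Its average AoI is then $1/(\pi\mathbf P)_i$ [1]. Define

$$\Phi(\mathbf P)=\min_\pi\sum_i\frac{w_i}{(\pi\mathbf P)_i},\qquad s(\mathbf P)=\min_\pi\max_i\frac1{(\pi\mathbf P)_i}.$$

Thus $\Phi(\mathbf P)$ is the average cost of the best stationary randomized policy. We call $s(\mathbf P)$ the *fractional covering number*. It satisfies $1\le\Phi(\mathbf P)\le s(\mathbf P)\le N$.

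If some $N_{cov}$ sources cover all sources through entries of size at least $p$, then $s(\mathbf P)\le N_{cov}/p$. This is the quantity that governs the scaling results of [1].

We need a finite-horizon version of the lower bound in [1].

**Lemma 1.** *Suppose $\mathbf P(t)\le\mathbf Q$ entrywise on an interval $I$ of $L$ slots. For any causal policy, let $f_j$ be the expected fraction of $I$ in which $j$ is polled. Then*

$$\mathbb E\sum_{t\in I}Z(t)\ \ge\ \frac L2\sum_i\frac{w_i}{(f\mathbf Q)_i+1/L}\ \ge\ \frac{L\,\Phi(\mathbf Q)}{2\,(1+s(\mathbf Q)/L)}.$$

*Proof.* Suppose $i$ is refreshed $n_i$ times in $I$. Then $I$ splits into at most $n_i+1$ runs, and in each run the ages are at least $1,2,3,\dots$. Their sum is therefore at least $L^2/(2(n_i+1))$. Since $\mathbb En_i\le L(f\mathbf Q)_i$, Jensen's inequality gives the first bound.

Let $\pi'$ attain $s=s(\mathbf Q)$. Then $1/L\le(s/L)(\pi'\mathbf Q)_i$. The second bound follows by using the distribution $(f+(s/L)\pi')/(1+s/L)$ in the definition of $\Phi$. ∎

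### 3.2 EMA-Max-Weight

EMA-max-weight [1] starts from the estimate $\hat{\mathbf P}=\mathbf I$. It minimizes the estimated quadratic Lyapunov drift, which means polling a source $i$ that maximizes $\sum_jw_j\hat p_{ij}A_j(A_j+2)$. It then updates row $i$ of $\hat{\mathbf P}$ by a moving average. This rule has no constant-factor guarantee.

**Theorem 1.** *With equal weights, for every averaging rate and tie-breaking rule, there is a fixed symmetric 0/1 matrix for which $\mathrm{OPT}_T=T$, while EMA-max-weight has $\liminf_T J_T/T\ge(N-2)/2$.*

*Proof.* Take a star with all link probabilities equal to one. Choose as its center a source that is polled in slot 1 with probability at most $1/N$. Always polling the center costs one per slot.

Suppose the policy has polled only leaves up to some slot. In the next slot the center has age one and an unchanged row estimate, so its index is $3/N$. Some leaf has age at least two, and hence index at least $8/N$.

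So with probability at least $1-1/N$ the center is never polled. One leaf is then refreshed per slot, and $Z(t)\ge(N-1)/2$ for $t\ge N$. ∎

### 3.3 Probing Max-Weight

The linear max-weight policy of [1] gives source $i$ the urgency $c_i=w_i\alpha_iA_i$, where $\alpha_i$ is its average age under the best randomized policy. It polls the source $j$ with the largest index

$$G_j=\sum_ip_{ji}\,c_i .$$

Suppose instead that we poll $i$ with probability $c_i/C$, where $C=\sum_ic_i$. We call this a *probe*. If $\mathbf P$ is symmetric, then for every $j$,

$$\mathbb E\big[C\,X_{\sigma j}\big]=\sum_ic_i\,p_{ij}=G_j. \tag{1}$$

A single probe thus gives unbiased estimates of all $N$ indices. Algorithm 1 learns from these estimates directly and never estimates $\mathbf P$.

---

**Algorithm 1: Probing Max-Weight (PMW)**

The only parameter is $\varepsilon\in(0,1/100]$. Set $\gamma_{\rm slow}=\varepsilon$, $\gamma_{\rm fast}=(\ln N)^{1/4}$ and $\alpha_i(1)=1$. For each level $k=0,1,2,\dots$, keep a slow vector and a fast vector in $\mathbb R^N$, both initially all ones.

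In slot $t$:

1. Set $c_i(t)=w_i\alpha_i(t)A_i(t)$, $C(t)=\sum_ic_i(t)$ and $k(t)=\lceil\log_2C(t)\rceil$. Normalize the two vectors of level $k(t)$ to obtain distributions $\mu^{\rm slow}(t)$ and $\mu^{\rm fast}(t)$.

2. With probability $1-2\varepsilon$, poll from $\mu^{\rm slow}(t)$. With probability $\varepsilon$, poll from $\mu^{\rm fast}(t)$. With probability $\varepsilon$, probe.

3. After a probe, set $g_j=2^{-k(t)}C(t)X_{\sigma(t)j}(t)\in[0,1]$. Update each of the two vectors $v$ of level $k(t)$, using its own rate $\gamma$, simultaneously for all $j$:
$$v_j\leftarrow v_j(1+\gamma g_j)+\frac{\varepsilon\gamma}{N}\langle v,g\rangle .$$

4. For every $i$, set $\alpha_i(t+1)=\alpha_i(t)+\varepsilon^2\big(A_i(t)/\alpha_i(t)-1\big)$.

---

Each slot takes $O(N)$ arithmetic operations. Step 4 is a moving average of the age whose window is proportional to the average itself, so it needs no prior time scale. The levels keep slots of very different urgency apart. The fast vectors bring the ages down soon after a change, and the slow vectors then recover the factor of two.

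To state the guarantee, split the slots $1,\dots,T$ into intervals $I_1,\dots,I_S$, called *epochs*. Let $\mathbf P_b^-$ and $\mathbf P_b^+$ be the entrywise minimum and maximum of $\mathbf P(t)$ over $I_b$. The epochs are used only in the analysis.

**Theorem 2.** *There is a constant $K$, depending only on $\varepsilon$, with the following property. Suppose every $\mathbf P(t)$ is symmetric, and every epoch satisfies $s(\mathbf P_b^-)\le s$ and $|I_b|\ge Ks\ell$. Then PMW satisfies*

$$J_T\le(1+24\varepsilon)\sum_{b=1}^S|I_b|\,\Phi(\mathbf P_b^-)+Ks^2\ell^2S. \tag{2}$$

*If also $\Phi(\mathbf P_b^-)\le(1+\varepsilon)\Phi(\mathbf P_b^+)$ for every $b$, then*

$$J_T\le(2+53\varepsilon)\,\mathrm{OPT}_T+Ks^2\ell^2S. \tag{3}$$

*Proof.* See Appendix B. ∎

The matrix may change arbitrarily between epochs. The condition for (3) holds if the matrix is constant within each epoch, or if each entry varies there by a factor of at most $1+\varepsilon$. It also lets individual links appear and disappear, provided the achievable AoI changes little.

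Since $\mathrm{OPT}_T\ge T$, epochs of length $Ks^2\ell^2/\varepsilon$ give the ratio $2+O(\varepsilon)$. When the optimal average AoI is of order $s$, length $O_\varepsilon(s\ell^2)$ is enough.

For a fixed matrix, the same policy has a purely multiplicative guarantee from the first slot onward.

**Theorem 3.** *For every fixed symmetric matrix, all weights and every horizon $T$, PMW satisfies $J_T\le O_\varepsilon(\ell)\cdot\mathrm{OPT}_T$.*

*Proof.* See Appendix C. ∎

## 4 Scaling

### 4.1 A Lower Bound

The dependence on $N$ and $s$ above cannot be improved, even with unlimited computation.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for equal weights, all sufficiently large $N$, and every learning policy.*

*(a) Let $1\le s\le\sqrt N$, $L\ge s\ell$ and $S\ge1$ be integers, all known to the policy, and let $T=SL$. There is a sequence of symmetric 0/1 matrices, constant on $S$ epochs of length $L$ and with fractional covering number at most $s$, such that*

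$$\mathrm{OPT}_T\le sT\qquad\text{and}\qquad J_T\ge c\,s^2\ell^2S .$$

*(b) There is a fixed symmetric 0/1 matrix and a horizon $T$ such that $J_T\ge c\,\ell\cdot\mathrm{OPT}_T$.*

*Proof.* See Appendix D. ∎

Take $L=\lceil Ks\ell\rceil$ in part (a), so that Theorem 2 applies. Then $\mathrm{OPT}_T=O(s^2\ell S)$ is of lower order than $s^2\ell^2S$. The additive term in (3) is therefore necessary whatever constant multiplies $\mathrm{OPT}_T$.

Part (a) also shows that a bounded ratio requires $L=\Omega(s\ell^2)$. So for $s\le\sqrt N$ and optimal average AoI of order $s$, the shortest epoch length that can be tracked with a bounded ratio is $\Theta(s\ell^2)$ in the worst case, among lengths of at least $s\ell$.

Part (b) and Theorem 3 show that the optimal competitive ratio for fixed symmetric matrices is $\Theta(\ln N/\ln\ln N)$.

### 4.2 Geometric Graphs

We next consider mobile sources of the kind simulated in [1]. The sources have equal weights and move in the unit square. For $i\ne j$, let $p_{ij}(t)=p$ when $i$ and $j$ are within distance $r$, and $p_{ij}(t)=0$ otherwise. Write $a$ for the area of a disc of radius $r$.

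Consider the discs of radii $(1-\varepsilon)r$ and $(1+\varepsilon)r$ centered at the sources. We say the sources are *evenly spread* if, in every slot, the fraction of sources in each such disc is within a factor $1\pm\varepsilon$ of the disc's area inside the square. By Chernoff bounds, this holds with high probability if the positions in each slot are independent and uniform, $Nr^2/\ln N\to\infty$, and $T$ is polynomial in $N$.

**Theorem 5.** *There is a constant $K'$, depending only on $\varepsilon$, with the following property. Suppose the sources are evenly spread, $r\le\varepsilon$ and $pNa\ge1/\varepsilon$. Suppose each source moves at most $pr^3/(K'\ell^2)$ per slot. Then for $T\ge K'\ell^2/(pr^2)$, PMW satisfies*

$$J_T\le(1+O(\varepsilon))\frac{T}{pa}\le(2+O(\varepsilon))\,\mathrm{OPT}_T .$$

*Proof.* See Appendix E. ∎

For fixed $p$ and $r$, the allowed speed depends on $N$ only through $\ell^2$. Polling every source once before the neighborhoods change would require a speed of $O(r/N)$.

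## 5 Robustness

We now relax symmetry. For arbitrary matrices we use the following variant of PMW. A probe polls a uniformly random source $j$, sets $g_j=2^{-k(t)}\sum_ic_i(t)X_{ji}(t)$, and sets the other coordinates of $g$ to zero.

**Theorem 6.**

*(a) Replace symmetry by the assumption $p_{ij}(t)\le\kappa\,p_{ji}(t)$ for all $i,j,t$. Then Theorem 2 holds for PMW with $s$ replaced by $\kappa^2s$ in the epoch length and the additive terms, and with the first terms of (2) and (3) multiplied by $\kappa^2$.*

*(b) For arbitrary matrices, Theorem 2 holds for the variant with $\ell$ replaced by $N\ell$ in the epoch length and the additive terms.*

*Proof.* See Appendix F. ∎

These proofs do not use $p_{ii}=1$. Part (a) therefore covers symmetric correlation over unreliable channels, when the unknown success probabilities are within a factor $\kappa$ of each other. For bounded $s$, the next result shows that the additive term in part (b) is optimal up to the factor $\ell^2$.

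**Theorem 7.** *Take equal weights and any learning policy. For $S$ epochs of length at least $N$, there are 0/1 matrices, constant on each epoch and with $s(\mathbf P)=1$, for which $\mathrm{OPT}_T=T$ and $J_T=\Omega(N^2S)$. For fixed matrices that need not be symmetric, the optimal competitive ratio over all horizons is $\Theta(N)$.*

*Proof.* In each epoch, take the identity matrix and replace one uniformly random row by all ones. Always polling that source costs one per slot. A poll of any other source reveals only that it is not the special one.

Let $H=\lfloor N/4\rfloor$. With probability at least $3/4$, the special source is not polled in the first $H$ slots of the epoch. In that case at least $3N/4$ sources are not refreshed in those slots. The expected cost of these slots is thus at least $H^2/4$, which proves the first claim.

Taking $T=H$ gives the ratio $\Omega(N)$. Round-robin keeps all ages at most $N$, which gives the matching upper bound. ∎

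Finally, the method extends to polynomial costs.

**Theorem 8.** *Fix $d\ge1$ and let slot $t$ cost $\sum_iw_iA_i(t)^d$. For fixed symmetric matrices, the optimal competitive ratio over all horizons is $\Theta_d(\ell^d)$.*

*Proof.* See Appendix G. ∎

## 6 Conclusion

With symmetric correlation, polling a stale source reveals which other sources would have refreshed it. We used this to recover the factor of two for known matrices, up to $\varepsilon$, in unknown and changing networks whose epochs last at least $Ks\ell$ slots. The price is $O(s^2\ell^2)$ per epoch, which has the optimal order for $s\le\sqrt N$. Without symmetry, the price can be quadratic in $N$.

Our constants are large, and we have not evaluated the policy experimentally. It remains open what can be achieved for epochs shorter than $s\ell$, and whether the factor of two can be lowered at the same cost of learning.

## References

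[1] V. Tripathi and E. Modiano. Optimizing age of information with correlated sources. *ACM MobiHoc*, 2022. arXiv:2208.01738.

[2] S. Kaul, R. Yates and M. Gruteser. Real-time status: How often should one update? *IEEE INFOCOM*, 2012.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. *IEEE/ACM Transactions on Networking*, 2018.

[4] E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz and Y. Tzur. Probe scheduling for efficient detection of silent failures. arXiv:1302.0792.

[5] R. V. Ramakanth, V. Tripathi and E. Modiano. Monitoring correlated sources: AoI-based scheduling is nearly optimal. arXiv:2312.16813.

[6] M. K. C. Shisher, V. Tripathi, M. Chiang and C. G. Brinton. AoI-based scheduling of correlated sources for timely inference. arXiv:2509.01926.

[7] V. Tripathi and E. Modiano. An online learning approach to optimizing time-varying costs of AoI. *ACM MobiHoc*, 2021.

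[8] X. Wang, J. Zhang, X. Cheng and Y. Zhao. Regret for age-of-information scheduling under non-stationary channels. arXiv:2611.39560.

[9] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

[10] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[11] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

[12] A. Gupta, G. Kehne and R. Levin. Random order online set cover is as easy as offline. *IEEE FOCS*, 2021.

[13] S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, 2008.

[14] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

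## A Preliminary Lemmas

We write $J=J_T$. The notation $x\lesssim y$ means that $x\le K_0y$ for a constant $K_0$ depending only on $\varepsilon$. Sums over $t$ run from $1$ to $T$ unless stated otherwise. All expectations are finite because the horizon is finite.

**Lemma 2.** *Fix a source, drop its index, and let $\Delta(t)=\alpha(t+1)-\alpha(t)$. On every sample path:*

*(a) $\alpha(t)\ge1$, $\ \varepsilon A(t)\le2\alpha(t)$, $\ |\Delta(t)|\le2\varepsilon$ and $\Delta(t)^2\le2\varepsilon^3A(t)$.*

*(b) $\sum_t\alpha(t)\le(1+\varepsilon)\sum_tA(t)$, and $\alpha(t)^2\le\sum_{t'\le t}A(t')$ for every $t$.*

*(c) $\sum_t\alpha(t)^2\le2\sum_t\alpha(t)A(t)$.*

*Proof.* (a) The value $\alpha(t+1)$ is a convex combination of $\alpha(t)$ and $A(t)$, so $\alpha\ge1$.

We prove $\varepsilon A\le2\alpha$ by induction. It holds at $t=1$, and $A(t+1)\le A(t)+1$. If $\varepsilon A(t)\ge\alpha(t)$, then $2\Delta(t)\ge2\varepsilon-2\varepsilon^2\ge\varepsilon$, so the inequality persists. Otherwise,

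$$\varepsilon A(t+1)\le\alpha(t)+\varepsilon\le2\alpha(t)-2\varepsilon^2\le2\alpha(t+1).$$

It follows that $|\Delta|\le2\varepsilon$. Also $|\Delta|\le\varepsilon^2A$, and multiplying the two bounds gives $\Delta^2\le2\varepsilon^3A$.

(b) By (a),

$$\alpha(t+1)^2-\alpha(t)^2=2\varepsilon^2(A-\alpha)+\Delta^2\le2\varepsilon^2\big((1+\varepsilon)A-\alpha\big).$$

The left sides have a nonnegative sum, which gives the first claim. The right side is at most $A(t)$, which gives the second.

(c) Similarly,

$$\tfrac13\big(\alpha(t+1)^3-\alpha(t)^3\big)\le\alpha^2\Delta+2\alpha\Delta^2\le\varepsilon^2\big((1+4\varepsilon)\alpha A-\alpha^2\big).$$

Again the left sides have a nonnegative sum. ∎

Let $G_j(t)=\sum_ip_{ji}(t)c_i(t)$. Let $D(t)$ be the sum of $c_i(t)$ over the sources refreshed in slot $t$. Step 2 of Algorithm 1 gives

$$\mathbb E[D(t)\mid\text{past}]\ge(1-2\varepsilon)\langle\mu^{\rm slow}(t),G(t)\rangle+\varepsilon\langle\mu^{\rm fast}(t),G(t)\rangle. \tag{4}$$

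By Lemma 2(a),

$$C(t+1)\le C(t)-D(t)+\sum_iw_i\big(\alpha_i(t)+4\varepsilon A_i(t)\big).$$

We sum this over $t$, using $C(1)=1\le C(T+1)$ and then Lemma 2(b):

$$\mathbb E\sum_tD(t)\le\mathbb E\sum_{t,i}w_i\alpha_i(t)+4\varepsilon J\le2J. \tag{5}$$

**Lemma 3.** *Let the matrices be symmetric. Fix either rate $\gamma$, let $\mu(t)$ be the corresponding distribution, and put*

$$\varphi=\frac{(1+\varepsilon)\gamma}{\ln(1+\gamma)},\qquad R=\frac{\ln(2N/\varepsilon)}{\varepsilon\ln(1+\gamma)}.$$

*For every fixed interval $I$, distribution $\pi$ and numbers $\theta_k\ge0$,*

$$\mathbb E\sum_{t\in I}\theta_{k(t)}\langle\pi,G(t)\rangle\le\varphi\,\mathbb E\sum_{t\in I}\theta_{k(t)}\langle\mu(t),G(t)\rangle+R\,\mathbb E\sum_{k\text{ visited in }I}\theta_k2^k. \tag{6}$$

*Proof.* Set $g(t)=0$ in slots without a probe. Fix a level $k$, let $v$ be its vector, and let $V=\sum_jv_j$.

An update increases $V$ by $(1+\varepsilon)\gamma\langle v,g\rangle$ and increases each $v_j$ by at least $\varepsilon\gamma\langle v,g\rangle/N$. Hence $v_j\ge\varepsilon V/(2N)$ at all times.

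An update also multiplies $v_j$ by at least $1+\gamma g_j\ge(1+\gamma)^{g_j}$, and multiplies $V$ by at most $\exp((1+\varepsilon)\gamma\langle\mu,g\rangle)$. Comparing $v_j/V$ at the two ends of $I$ gives

$$\ln(1+\gamma)\sum_{t\in I:\,k(t)=k}g_j(t)\le(1+\varepsilon)\gamma\sum_{t\in I:\,k(t)=k}\langle\mu(t),g(t)\rangle+\ln\frac{2N}\varepsilon .$$

Average this over $j\sim\pi$, multiply by $\theta_k2^k/(\varepsilon\ln(1+\gamma))$, and sum over the visited levels. Both $k(t)$ and $\mu(t)$ are determined by the past, and (1) gives $\mathbb E[2^{k(t)}g(t)\mid\text{past}]=\varepsilon G(t)$. Taking expectations proves (6). ∎

We will use only the following facts about the two rates:

$$\varphi_{\rm slow}\le(1+\varepsilon)^2,\qquad\varphi_{\rm fast}\lesssim\gamma_{\rm fast}\le\ell,\qquad R_{\rm fast}\lesssim\ell,\qquad\gamma_{\rm fast}^2R_{\rm slow}\lesssim\ell^2. \tag{7}$$

The last holds because $(\ln N)^{3/2}=O(\ell^2)$.

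## B Proof of Theorem 2

In epoch $b$, let $\pi_b$ be the mixture of the distributions attaining $\Phi(\mathbf P_b^-)$ and $s(\mathbf P_b^-)$, with weights $1-\varepsilon$ and $\varepsilon$. For $t\in I_b$, put $r_i(t)=(\pi_b\mathbf P_b^-)_i$, which is constant on the epoch. Then $r_i(t)\ge\varepsilon/s$, and

$$\sum_i\frac{w_i}{r_i(t)}\le\frac{\Phi(\mathbf P_b^-)}{1-\varepsilon},\qquad\langle\pi_b,G(t)\rangle\ge\sum_ir_i(t)c_i(t)\ge\frac\varepsilon sC(t). \tag{8}$$

Each use of Lemma 3 below takes $I=I_b$ and $\pi=\pi_b$, and sums over $b$. The constants $K_1,K_2,K_3$ depend only on $\varepsilon$. They do not depend on the parameters $\delta\in(0,1]$ and $B\ge1$, which we fix at the end.

**Step 1: Peaks of the age estimates.** Define

$$u(t)=\Big(\sum_iw_i\alpha_i(t)^2\Big)^{1/2},\qquad U=\mathbb E\sum_b\max_{t\in I_b}u(t)^2 .$$

By Lemma 2(a),

$$2^{k(t)}\le2C(t)\le4u(t)^2/\varepsilon. \tag{9}$$

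Apply Lemma 3 with the fast rate and $\theta_k=1$. The sum over visited levels is at most twice its largest term. By (4), (5) and (7)–(9),

$$\mathbb E\sum_tC(t)\lesssim s\ell\,(J+U).$$

Lemma 2(c) then gives $\mathbb E\sum_tu(t)^2\le K_1s\ell(J+U)$.

Let $h=\lceil4K_1s\ell/\delta\rceil$. We will take $K$ large enough that every epoch has at least $h$ slots. In each epoch, choose $h$ consecutive slots containing a maximizer $t^*$ of $u$ over that epoch. Lemma 2(a) gives $|u(t+1)-u(t)|\le1$, so $u(t^*)^2\le2u(t)^2+2h^2$ in each of these slots. Averaging over them and summing over epochs,

$$U\le\frac2h\,\mathbb E\sum_tu(t)^2+2h^2S\le\frac\delta2(J+U)+2h^2S .$$

Therefore

$$U\le\delta J+4h^2S. \tag{10}$$

**Step 2: Slots of high urgency.** Let $M=(Bs\gamma_{\rm fast})^2$. Call slot $t$ *high* if $2^{k(t)}>M$, and *low* otherwise.

Apply Lemma 3 with the fast rate and $\theta_k=2^{-k/2}\mathbf 1\{2^k>M\}$. By (8), the left side is at least $\frac{\varepsilon}{2s}\mathbb E\sum_{t\text{ high}}2^{k(t)/2}$. On the right side we use $\theta_k\le M^{-1/2}$ in the first term and a geometric sum in the second. By (4), (5), (7) and (9),

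$$\mathbb E\sum_{t\text{ high}}2^{k(t)/2}\lesssim\frac{s\gamma_{\rm fast}}{\sqrt M}J+s\ell\,\mathbb E\sum_b\max_{t\in I_b}u(t).$$

Now $s\ell u\le u^2+s^2\ell^2$. Also, by Lemma 2(a),

$$Z(t)^2\le\sum_iw_iA_i(t)^2\le2C(t)/\varepsilon\lesssim2^{k(t)}.$$

Hence

$$\mathbb E\sum_{t\text{ high}}Z(t)\le K_2\Big(\frac JB+U+s^2\ell^2S\Big). \tag{11}$$

**Step 3: Slots of low urgency.** Put $\lambda=(1+\varepsilon)^2/(1-2\varepsilon)$, so that $1\le\lambda\le1+4.1\varepsilon\le2$.

Apply Lemma 3 with the slow rate and $\theta_k=\mathbf 1\{2^k\le M\}$. The last term of (6) is at most $2MR_{\rm slow}\lesssim B^2s^2\ell^2$ per epoch. By (4), (8) and the first inequality of (5),

$$\mathbb E\sum_{t\text{ low}}\sum_ir_i(t)c_i(t)\le\lambda\,\mathbb E\sum_{t,i}w_i\alpha_i(t)+8\varepsilon J+K_3B^2s^2\ell^2S. \tag{12}$$

**Step 4: From urgencies to ages.** Fix a source and an epoch, and write $r$ for the constant $r_i(t)$. Define

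$$\psi(x)=\min\{rx-1,\lambda\},\qquad F(x)=\int_0^xy\,\psi(y)\,dy .$$

For all $A,\alpha\ge0$,

$$\begin{aligned}A+\lambda\alpha+\psi(\alpha)(A-\alpha)&=\min\{r\alpha,\lambda+1\}\,A+(\lambda+1-r\alpha)_+\,\alpha\\&\le\min\{r\alpha A,\,3A\}+\frac{(\lambda+1)^2}{4r}.\end{aligned}\tag{13}$$

The terms $\psi(\alpha)(A-\alpha)$ nearly telescope. The derivative $F'$ is Lipschitz with constant $2\lambda+1\le5$, and $\alpha\Delta=\varepsilon^2(A-\alpha)$. So by Lemma 2(a),

$$F(\alpha+\Delta)-F(\alpha)\le\varepsilon^2\psi(\alpha)(A-\alpha)+5\varepsilon^3A .$$

Let the epoch run from $t_0$ to $t_1$. Since $|F(x)|\le x^2$ and $\alpha(t_1+1)\le2\alpha(t_1)$,

$$\sum_{t=t_0}^{t_1}\psi(\alpha(t))\big(A(t)-\alpha(t)\big)\ge-\frac{\alpha(t_0)^2+4\alpha(t_1)^2}{\varepsilon^2}-5\varepsilon\sum_{t=t_0}^{t_1}A(t). \tag{14}$$

Multiply (13) by $w_i$, sum over sources and slots, and take expectations. Use the first term of the minimum in low slots and the second in high slots. By (14), the terms containing $\psi$ total at least $-5\varepsilon^{-2}U-5\varepsilon J$. The term $\lambda\,\mathbb E\sum w_i\alpha_i$ cancels against the same term in (12). With (8) and (11), this leaves

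$$J\le\frac{(\lambda+1)^2}{4(1-\varepsilon)}\sum_b|I_b|\Phi(\mathbf P_b^-)+\Big(13\varepsilon+\frac{3K_2}B\Big)J+\Big(\frac5{\varepsilon^2}+3K_2\Big)U+(3K_2+K_3B^2)s^2\ell^2S .$$

Now fix $B=\max\{1,3K_2/\varepsilon\}$ and $\delta=\varepsilon/(5\varepsilon^{-2}+3K_2)$. Then $h\lesssim s\ell$, and (10) gives

$$(1-15\varepsilon)J\le\frac{(\lambda+1)^2}{4(1-\varepsilon)}\sum_b|I_b|\Phi(\mathbf P_b^-)+O_\varepsilon(s^2\ell^2S).$$

For $\varepsilon\le1/100$,

$$\frac{(\lambda+1)^2}{4(1-\varepsilon)(1-15\varepsilon)}\le1+24\varepsilon .$$

This proves (2) for a sufficiently large $K$.

For (3), take also $K\ge1/\varepsilon$. Then $s(\mathbf P_b^+)\le s\le\varepsilon|I_b|$. Lemma 1 with $\mathbf Q=\mathbf P_b^+$ gives

$$\sum_b|I_b|\Phi(\mathbf P_b^+)\le2(1+\varepsilon)\,\mathrm{OPT}_T. \tag{15}$$

Since $2(1+24\varepsilon)(1+\varepsilon)^2\le2+53\varepsilon$, inequality (3) follows. ∎

## C Proof of Theorem 3

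Let $f$ be the vector of expected polling frequencies of an optimal policy, and put $\rho_i=(f\mathbf P)_i+1/T$. Lemma 1 gives $T\sum_iw_i/\rho_i\le2\,\mathrm{OPT}_T$.

Apply Lemma 3 on the whole horizon with the fast rate, $\pi=f$ and $\theta_k=1$. Lemma 2(b) gives $\mathbb E\max_tu(t)^2\le J$. So by (4), (5), (7) and (9),

$$\mathbb E\sum_{t,i}w_i(f\mathbf P)_i\,\alpha_i(t)A_i(t)\lesssim\ell J .$$

Since $\alpha_i\ge\varepsilon A_i/2$ and $A_i(t)\le T$, it follows that $\mathbb E\sum_{t,i}w_i\rho_iA_i(t)^2\lesssim\ell J$. By the Cauchy–Schwarz inequality,

$$J^2\le\Big(\mathbb E\sum_{t,i}w_i\rho_iA_i(t)^2\Big)\Big(T\sum_i\frac{w_i}{\rho_i}\Big)\lesssim\ell J\cdot\mathrm{OPT}_T .$$

Dividing by $J$ completes the proof. ∎

## D Proof of Theorem 4

We construct a random sequence of matrices and bound the average cost of the policy. Some fixed sequence then costs at least this average.

**Construction.** Split the sources into $s$ groups whose sizes differ by at most one. In each group, call $m=\lfloor N/(2s)\rfloor$ sources *candidates*, and call the others *leaves*. Each group has at least $m$ leaves. Put

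$$n=\Big\lfloor\frac{\ln m}{4\ln\ln m}\Big\rfloor,\qquad q=\frac1{4n}.$$

Since $s\le\sqrt N$, for large $N$ we have $n=\Theta(\ell)$, $n\le\ell$ and $q^{-n}\le(\ln m)^n\le m^{1/4}$.

Independently for each group and epoch, draw a graph as follows.

- The candidates form a clique.
- One uniformly random candidate, the *hub*, is adjacent to all leaves of the group.
- Each other candidate is adjacent to each leaf of the group independently with probability $q$.

There are no other edges. Let $\mathbf P$ be the adjacency matrix with ones on the diagonal.

Each hub refreshes its whole group, so $s(\mathbf P)\le s$. Cycling through the groups and polling their current hubs keeps every age at most $s$. Hence $\mathrm{OPT}_T\le sT$.

**The hub is hard to find.** Fix a group and an epoch. Condition on the policy's randomness and on all the other graphs. The first $n$ polls to this group in this epoch then follow a deterministic decision tree, which may stop early.

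Let $\mathbb P_h$ be the law of the graph when the hub is $h$. Let $\mathbb P_0$ be the law in which there is no hub and all candidate–leaf edges have probability $q$. Let $E_{h,j}$ be the event that the $j$-th poll to the group is the first poll of $h$.

This event is determined by the first $j-1$ observations. On the event, these observations reveal at most $n$ of the potential edges between $h$ and the leaves. Therefore $\mathbb P_h(E_{h,j})\le q^{-n}\mathbb P_0(E_{h,j})$. For fixed $j$, the events $E_{h,j}$ are disjoint. So the hub is among the first $n$ polls with probability at most

$$\frac1m\sum_{j\le n}\sum_hq^{-n}\,\mathbb P_0(E_{h,j})\le\frac{nq^{-n}}m=o(1).$$

By a Chernoff bound, with probability at least $1-me^{-qm/3}=1-o(1)$, every other candidate is adjacent to at most a fraction $2q$ of the leaves. Call the group *hidden* if this holds and its hub is not among its first $n$ polls. For large $N$, each group is hidden with probability at least $3/4$.

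**The cost.** Let $H=\lfloor sn/2\rfloor\le L$. In the first $H$ slots of an epoch, at least $s/2$ groups receive at most $n$ polls. In expectation, at least $s/4$ of these groups are hidden.

In such a group, each poll refreshes at most a fraction $2q$ of the leaves. This includes polls of leaves, since $2qm\ge1$ for large $N$. As $2qn=1/2$, at least $m/2$ leaves are not refreshed, and their weight is at least $1/(5s)$.

Thus the sources that are not refreshed in the first $H$ slots have expected weight at least $1/20$. These slots cost at least $H^2/40=\Omega(s^2\ell^2)$ in expectation. Summing over epochs proves (a).

For (b), take $s=1$ and stop at $T=H$. Then $\mathrm{OPT}_T=H$ and $J_T\ge H^2/40$, where $H=\Theta(\ell)$. ∎

## E Proof of Theorem 5

Put $s=5/(pa)$ and $L=\lceil Ks\ell^2/\varepsilon\rceil$, with $K$ from Theorem 2. For large $K'$ we have $T\ge L$, so the horizon splits into epochs with lengths in $[L,2L)$. For large $K'$, the speed bound also ensures that no distance changes by more than $\varepsilon r$ within an epoch.

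Measure distances at the start of epoch $b$. Entries of $\mathbf P_b^-$ are at least $p$ for pairs within distance $(1-\varepsilon)r$. Entries of $\mathbf P_b^+$ vanish for pairs farther apart than $(1+\varepsilon)r$.

Under uniform polling and the matrix $\mathbf P_b^-$, every source has refresh probability at least $(1-\varepsilon)^3pa/4\ge1/s$. Hence $s(\mathbf P_b^-)\le s$. For sources at distance at least $r$ from the boundary, this probability is at least $(1-\varepsilon)^3pa$.

The remaining strip is covered by $O(1/r)$ squares of side $r/2$. By even spreading, each contains $O(Nr^2)$ sources. The strip therefore has weight $O(r)=O(\varepsilon)$, and

$$\Phi(\mathbf P_b^-)\le\frac{1+O(\varepsilon)}{pa}.$$

Each row of $\mathbf P_b^+$ sums to at most $1+(1+\varepsilon)^3pNa\le(1+O(\varepsilon))pNa$. Jensen's inequality then gives

$$\Phi(\mathbf P_b^+)\ge\frac{1}{(1+O(\varepsilon))\,pa}.$$

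Finally, $Ks^2\ell^2S\le Ks^2\ell^2T/L\le\varepsilon sT$. The two claims now follow from (2) and (15). ∎

## F Proof of Theorem 6

(a) A probe now estimates $\tilde G_j(t)=\sum_ip_{ij}(t)c_i(t)$, so the proof of Lemma 3 gives (6) with $\tilde G$ in place of $G$. We have $G/\kappa\le\tilde G\le\kappa G$. Hence (6) holds for $G$ with its left side divided by $\kappa^2$.

Repeat Appendix B with $r_i(t)$ replaced by $r_i(t)/\kappa^2$ and $s$ replaced by $\kappa^2s$. This multiplies $\sum_iw_i/r_i(t)$ by $\kappa^2$. Inequality (15) does not use symmetry, so both bounds follow.

(b) For the variant, $g_j\in[0,1]$ and $\mathbb E[2^{k(t)}g(t)\mid\text{past}]=\varepsilon G(t)/N$ for any matrix. So Lemma 3 holds with $R$ replaced by $NR$. All the facts in (7) then hold with $\ell$ replaced by $N\ell$. Appendix B uses no other property of $\ell$ beyond $\ell\ge1$, so it applies unchanged. ∎

## G Proof of Theorem 8

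Here $J$ and $\mathrm{OPT}_T$ refer to the new cost, and constants may depend on $d$. Run PMW with $\varepsilon=1/100$ and urgencies $c_i(t)=w_iA_i(t)^{d+1}$. Lemma 3 and (4) still hold, since their proofs do not depend on the formula for $c_i(t)$.

We have $(A+1)^{d+1}-A^{d+1}\lesssim A^d$, so telescoping $C(t)$ gives $\mathbb E\sum_tD(t)\lesssim J$. We also have $A_i(t)^{d+1}\le(d+1)\sum_{t'\le t}A_i(t')^d$, so $\mathbb E\max_tC(t)\lesssim J$. Define $f$ and $\rho_i$ as in Appendix C. Lemma 3 with the fast rate gives

$$\mathbb E\sum_{t,i}w_i\rho_iA_i(t)^{d+1}\lesssim\ell J .$$

By Hölder's inequality,

$$J\lesssim(\ell J)^{d/(d+1)}\Big(T\sum_iw_i\rho_i^{-d}\Big)^{1/(d+1)},$$

and hence $J\lesssim\ell^d\,T\sum_iw_i\rho_i^{-d}$.

As in Lemma 1, a source refreshed $n_i$ times has $\sum_tA_i(t)^d\ge T^{d+1}/((d+1)(n_i+1)^d)$. Jensen's inequality gives $T\sum_iw_i\rho_i^{-d}\le(d+1)\,\mathrm{OPT}_T$, which proves the upper bound.

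For the lower bound, use Appendix D with $s=1$ and $T=H=\Theta(\ell)$. There $\mathrm{OPT}_T=H$, while sources of expected weight at least $1/20$ are never refreshed. So $J_T\ge H^{d+1}/(20(d+1))$ for some matrix. ∎
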